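# Instance-Optimal Online Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well binary outcomes can be calibrated in every environment when each forecast value is charged for the largest bias it ever accumulates. This *peak error* upper bounds the usual calibration error. Its optimal value is a weighted count of the levels at which the conditional mean lingers.

The same analysis gives an oracle inequality. Suppose that the best of $N$ experts has peak error at most $r\ge1$, and let $D=\ln(eN)$. Against every adversary, a single efficient algorithm has error
$$\widetilde O\big(\min\{rD^{2/3},\ r+(TrD)^{1/3},\ T^{2/3}\}\big),$$
and this rate is tight for all $T$, $r$ and $D$. With no experts, the algorithm calibrates every $S$-state hidden Markov source at rate $O(\sqrt{ST}\log T)$, with no mixing assumption. For arbitrary group families and experts on a common grid, we also prove an oracle inequality for multicalibration that needs no realizability or threshold representation.

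## 1 Introduction

A forecaster is calibrated if the events to which it gives probability $v$ occur about a $v$ fraction of the time. Foster and Vohra (1998) showed that randomized forecasts can have this property on every sequence. The cost depends on the sequence. Cumulative error of order $\sqrt T$ is attainable for independent coin tosses, while an adversary can force polynomially more (Qiao and Valiant, 2021).

Huang, Morgenstern, Roth and Zhang (2026a) asked for one algorithm whose error reflects the difficulty of the instance. Without groups, their dynamic-bin algorithm has error $\widetilde O(\sqrt{JT})$ when the mean has $J$ constant pieces. It has error $\widetilde O(\sqrt T+(TR)^{1/3})$ when the mean is within total distance $R$ of a constant. With groups, the constant becomes a few-valued score whose thresholds the groups can represent.

These conditions make an instance easy, but they do not identify the easy instances. Suppose that the mean follows a Markov chain on $\{1/3,2/3\}$ that switches with probability $T^{-1/2}$. Then $J\approx\sqrt T$ and $R=\Theta(T)$, so neither bound improves on $T^{2/3}$. We will see that $\widetilde O(\sqrt T)$ is attainable. This leads to a stronger question:

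> *Can one algorithm be nearly as well calibrated, in every environment, as the best forecaster designed for that environment?*

The benchmark has to be chosen with care. On every sequence, one of the constants $0,1/T,\dots,1$ ends with zero calibration error, and no online algorithm can compete with that. We therefore charge each forecast value for its largest bias over time, and we apply this rule to both the algorithm and its competitors. Every upper bound we prove then holds for the usual error as well.

For this benchmark the answer is yes. Given only the next conditional mean, a simple rule comes within logarithmic factors of every forecaster, including one that knows the law of the whole process (Theorem 1). Given only $N$ arbitrary experts, it competes with the best of them at the optimal price (Theorems 2 and 5). Given nothing, it handles all finite-state sources (Theorem 3), which extends both marginal bounds above. A second algorithm treats overlapping groups (Theorem 4).

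The main algorithmic change concerns when to refine a bin. Dynamic bins are refined after enough total use. Our bins are refined only after enough use *within a single visit*, because bias from shorter visits can be repaid when the mean moves away. We then show that a long visit is expensive for every forecaster.

### 1.1 Related Work

The closest work is that of Huang et al. (2026a), from which we take the idea of an adaptively refined dyadic partition. Liu, Luo and Ratliff (2026) obtained the same marginal rates concurrently, and Huang et al. (2026b) adapt to affine dimension in the multiclass setting. The lower bounds in these papers hold on particular families of instances. Ours holds in every environment.

A separate line of work studies the worst case (Qiao and Valiant, 2021; Dagan et al., 2025; Chen, 2026). Noarov (2026) characterizes the minimax exponent, places it between $0.58008$ and $0.60791$, and attains it efficiently. We borrow two devices from this line. Repaying old bias when the mean crosses a forecast value is central to Dagan et al. Placing two reports just outside a cell and tracking their observed residuals is due to Chen.

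Our internal forecasts use defensive forecasting (Vovk, Takemura and Shafer, 2005), with two-point randomization as in Foster (1999). The prior on sleeping patterns follows Bousquet and Warmuth (2002) and Koolen, Adamskiy and Warmuth (2012).

Calibeating and recalibration (Foster and Hart, 2023; Hu, Tian and Yang, 2026) compete with experts in proper loss. We compete in calibration error, which is not a sum of per-round losses. Haghtalab, Qiao, Yang and Zhao (2024) compare truthful forecasts with the best forecasts for a known distribution, and show that the gap can be large.

For long-term constraints, the failure of final-time benchmarks goes back to Mannor, Tsitsiklis and Yu (2009). Our multicalibration algorithm uses exponential weights with budget doubling, as in online load balancing (Aspnes et al., 1997).

## 2 Online Calibration and Lazy Bins

### 2.1 Protocol and Error Notion

In round $t\in[T]$ the learner sees a context $x_t$ and the forecasts $f_t\in[0,1]$ of its experts, if it has any. It chooses a distribution and privately draws a prediction $p_t$. Nature then reveals $y_t\in\{0,1\}$. Nature may use the past and the learner's distribution, but not the current draw. Let $\mu_t$ be the conditional mean of $y_t$. An expert is *truthful* if $f_t=\mu_t$ for all $t$.

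A *rival* is any forecast sequence $F$ such that $y_t$ still has conditional mean $\mu_t$ given the past, the learner's current draw and $F_1,\dots,F_t$. A rival may know the law of the environment. If the means are drawn in advance, it may know all of them. The learner does not see the rival.

**Definition 1 (Errors).** For a forecast sequence $F$, let $Q_u(t)=\sum_{\tau\le t:F_\tau=u}(y_\tau-u)$ and $h_u=\max_t|Q_u(t)|$. Define
$$\operatorname{CalErr}(F)=\sum_u|Q_u(T)|,\qquad \operatorname{Peak}(F)=\sum_u h_u .$$
For a finite family $\mathcal G$ of binary groups, the learner's multicalibration error is
$$\operatorname{MCerr}_{\mathcal G}=\max_{g\in\mathcal G}\sum_v\Big|\sum_{t:p_t=v}g(x_t)(y_t-v)\Big|.$$

We take $T\ge64$ to be a power of two and put $L=\log_2T$. A *window* is a set of consecutive rounds. The letter $C$ denotes absolute constants, which we do not optimize. "With high probability" means with probability $1-O(1/T)$.

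### 2.2 Lazy bins

For $s\in\{1/4,1/8,\dots,1/T\}$, call $[s,2s)$ and $[1-2s,1-s)$ *bands*. For $k\in\{8,16,32,\dots\}$, a *bin of resolution $k$* is one of the $k$ equal half-open pieces of a band. A bin $I$ has midpoint $c$, width $w=s/k$ and split threshold $n=Lk^2/s$. With $\sigma(u)=u(1-u)$,
$$wn=Lk,\qquad \tfrac34s\le\sigma(u)\le2s\ \text{ on } I,\qquad |\sigma(u)-\sigma(c)|\le|u-c|\ \text{ on }[0,1]. \tag{1}$$

Initially the bins of resolution $8$ are active. Each bin has two *accounts*, indexed by $\epsilon=\pm1$. Account $\epsilon$ predicts $v=c+\epsilon w$. Its *balance* is the sum of $\epsilon(v-y_t)$ over the rounds charged to it.

**The routing rule.** The rule converts an internal forecast $q_t\in[1/T,1-2/T]$ into a prediction.

1. If no visit is in progress, start a visit to the active bin containing $q_t$. Choose one of its accounts with nonpositive balance as the *working account* for this visit.
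2. Let $I$ be the bin being visited. If $|q_t-c|\le2w$, this is an *inside round*, and it is charged to the working account. Otherwise it is a *repayment round*, and it is charged to account $\epsilon=\operatorname{sign}(q_t-c)$. Predict the value of the charged account.
3. Observe $y_t$. If the visit now has $n$ inside rounds, end it and split $I$ into two halves with fresh accounts. Otherwise, end the visit if either balance of $I$ is nonpositive.

Step 3 guarantees that the account required in Step 1 exists. A split requires $n\le T$, so every active bin has $k\le\sqrt T$.

### 2.3 The general algorithm

When the means are unknown, we choose $q_t$ so that it passes certain tests that the true means would pass. A *test* specifies, before each outcome, a function $e_t(q,y)\ge0$ with $q\,e_t(q,1)+(1-q)\,e_t(q,0)\le1$. A *bet* $\beta_t\in[-1,1]$, which may depend on $q$, defines the test
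$$e_t(q,y)=\exp\big(\beta_t(y-q)-\beta_t^2\sigma(q)\big).$$
This is a test because $e^x\le1+x+x^2$ on $[-1,1]$.

Fix a forecast sequence $F$, a bin $I$ and a power of two $\gamma\le T$. Put $d=\gamma w$ and $H=k/(16\gamma)$. The *$(F,I,\gamma)$-bet* is zero if $\gamma>k/8$. Otherwise it is
$$\beta_t=\frac{\gamma}{12k}\psi_t,\qquad 
\psi_t=\begin{cases}\dfrac{d}{F_t-c},&|F_t-c|>d,\\[2mm]
-\operatorname{clip}_{[-1,1]}\Big(\dfrac{Q_{F_t}(t-1)+\frac12-F_t}{2H}\Big),&|F_t-c|\le d.\end{cases} \tag{2}$$
The *$(F,\gamma)$-test* places this bet with $I$ equal to the bin to which $q$ would be routed.

The algorithm uses two lists of tests, each with total weight $1/2$ spread uniformly.

- **Account tests.** For each account with $k\le\sqrt T$, use the two bets $\pm\frac1{8k}\mathbf 1[\text{the round is charged to this account}]$.
- **Expert tests.** For each expert $f$, use all $(f,\gamma)$-tests and the likelihood ratio $f_t(y)/q(y)$. Here $q(1)=q$ and $q(0)=1-q$, and likewise for $f_t$.

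Let $U\subseteq[T]$ be a random set whose indicator starts at zero and flips with probability $1/T$ before each round. With $\omega_j$ the weight of test $j$, define
$$Z_t=\sum_j\omega_j\,\mathbb E_U\prod_{\tau\in U,\ \tau\le t}e_{j,\tau}(q_\tau,y_\tau). \tag{3}$$
Then $Z_t/Z_{t-1}=\bar e_t(q_t,y_t)$, where $\bar e_t$ is a convex combination of the tests and the constant $1$. Its coefficients are known before round $t$.

**Lemma 1 (One-step feasibility).** For every test $\bar e$, there is a distribution on at most two points of $[1/T,1-2/T]$ with $\mathbb E_q\,\bar e(q,y)\le1+4/T$ for both values of $y$. It can be found with $O(L)$ evaluations of $\bar e$.

The proof is in Appendix A.

> **Algorithm 1 (Lazy bins).** In each round, form $\bar e_t$, draw $q_t$ as in Lemma 1, and predict by the routing rule. Then observe $y_t$ and update the accounts and (3).

Maintaining (3) takes two numbers per test, one for each current state of $U$. The running time is therefore polynomial in $N$ and $T$.

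## 3 Why the Algorithm Works

Consider bins of width $w$ near $1/2$, and ignore logarithms.

**Step 1: Short visits can be repaid.** Suppose that both balances of a bin are positive. A mean below the bin repays the lower account, and a mean above it repays the upper account. So any departure clears one of them, and the next visit uses the cleared account. The balances stay of order $1/w$, however often the bin is visited.

**Step 2: A split certifies a plateau.** A bin splits only if the mean stays within about $w$ of it, on average, for about $1/w^2$ consecutive rounds.

**Step 3: Every forecaster pays for a plateau.** Predictions close to the plateau accumulate noise of order $1/w$. Predictions at distance $jw$ accumulate bias of order $j/w$. One value may serve several plateaus, but the saving is only the harmonic sum $\sum_j1/j$.

**Step 4: Avoiding the cost requires information.** If an expert pays much less than this, then the bet (2) wins against $q$. The total winnings of all such bets are limited by $\ln N$. This bounds the number of plateaus that cannot be charged to the expert.

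## 4 Two Complexity Measures

Fix $A=2^{11}$.

**Definition 2 (Plateau complexity).** A window $W$ is a *plateau* of a sequence $q$ at a bin $I$ if
$$|W|=n\qquad\text{and}\qquad\frac1n\sum_{t\in W}|q_t-c|\le Aw .$$
Let $M_k(q)$ be the number of resolution-$k$ bins at which $q$ has a plateau, and define
$$\Pi(q)=\max_k\ k\,M_k(q).$$

A bin is counted once, however often the sequence returns to it. Levels that the sequence crosses quickly are not counted at fine resolutions. We write $\bar\mu$ for $\mu$ clipped to $[1/T,1-2/T]$.

For multicalibration we measure a score by its bias over windows.

**Definition 3 (Window bias).** For $z\in\mathbb R^T$, let
$$\|z\|_{\rm var}=\max\Big(\sum_i\Big(\sum_{t\in W_i}z_t\Big)^2\Big)^{1/2},$$
where the maximum is over families of disjoint windows. For a forecast sequence $f$ and a target sequence $\eta$, define
$$\mathsf B(f;\eta)=\max_{g\in\mathcal G}\sum_v\big\|\big(g(x_t)\mathbf 1[f_t=v](\eta_t-v)\big)_{t}\big\|_{\rm var}.$$

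Since $\|z\|_{\rm var}\le\|z\|_1$, the quantity $\mathsf B(f;\mu)$ is at most the residual $\sum_t|\mu_t-f_t|$ used by Huang et al. It can be far smaller, because errors cancel within windows.

## 5 Main Theorems

| Setting | Error, up to logarithms | Theorem |
|---|---|---|
| Any environment, next mean known | $1+\Pi(\bar\mu)$, optimal on each instance | 1 |
| Any sequence, $N$ experts | $\min_f\operatorname{Peak}(f)+\sqrt{TD}$ | 2 |
| Hidden Markov source, $S$ states | $\sqrt{ST}$ | 3 |
| Any groups, experts on $K$ common values | $\min_f\mathsf B(f;y)+\sqrt{T(K+D)}$ | 4 |

*Table 1: Representative guarantees, with $D=\ln(eN)$.*

**Theorem 1 (Plateaus determine the optimal error).** The following hold in every environment.

(a) Every rival $F$ satisfies $\Pi(\bar\mu)\le C(\operatorname{Peak}(F)+L)$ with high probability.

(b) If $\mu_t$ is revealed before each round, then routing $q_t=\bar\mu_t$ gives $\operatorname{Peak}(p)\le CL^2(1+\Pi(\bar\mu))$ with high probability.

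Thus knowledge of the environment beyond its next mean is worth only logarithmic factors. The next theorem removes the need to know the mean. Define
$$\Psi(T,r,D)=\min\big\{rD^{2/3},\ r+(TrD)^{1/3},\ T^{2/3}\big\}.$$

**Theorem 2 (Oracle inequality).** Run Algorithm 1 with $N\ge1$ experts. Let $D=\ln(eN)$ and $r=1+\min_f\operatorname{Peak}(f)$. Against every adversary, with high probability,
$$\operatorname{CalErr}(p)\le\operatorname{Peak}(p)\le CL^2\,\Psi(T,r,D)\le CL^2\big(r+\sqrt{TD}\big).$$
If some expert is truthful, then for every fixed rival $F$ the same bound holds with $r=1+\operatorname{Peak}(F)$.

The experts may use arbitrary values, and the algorithm does not know $r$. The last statement covers an environment known to be one of $N$ models. From the one-step predictions of those models alone, the algorithm competes with the best forecaster for the true one.

**Theorem 3 (Finite-state sources).** Divide $[T]$ into fixed consecutive blocks. On block $j$, let $\theta_t\in[0,1]$ be a function of the state of a time-homogeneous Markov chain with $S_j$ states. The state path is drawn in advance and shown only to Nature, so $\mu_t$ is conditional on it. Put $S=\sum_jS_j$ and $R=\sum_t|\mu_t-\theta_t|$. With high probability, Algorithm 1, with or without experts, satisfies
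$$\operatorname{Peak}(p)\le C\big(L\sqrt{ST}+(L^2STR)^{1/3}\big).$$

One block with $R=0$ is an arbitrary hidden Markov model. Chains with one state give the two marginal rates of Huang et al. and Liu et al.

**Theorem 4 (Multicalibration without realizability).** Let $\mathcal G$ be any finite group family, and let $N$ experts take values in a known set $V$ of size $K$. There is an algorithm, polynomial in $T,N,K,|\mathcal G|$, that against every adversary satisfies, with high probability,
$$\operatorname{MCerr}_{\mathcal G}\le C\log(2|\mathcal G|)\Big(L^{5/2}\min_f\mathsf B(f;y)+L\sqrt{T(K+D)}\Big).$$
If $\mu_t$ is revealed before each round, the minimum may be replaced by $\min_{f\in V^T}\mathsf B(f;\mu)$, taken over all sequences in hindsight.

For example, take i.i.d. data and a score $f$ with population multicalibration error $\alpha$. Hoeffding's inequality on the rounds of each level set gives $\mathsf B(f;y)\le\alpha T+\widetilde O(\sqrt{KT})$. So the score needs to be multicalibrated, but it need not be close to the mean.

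**Scope.** Our optimality statements concern peak error, whose worst-case rate is $\widetilde\Theta(T^{2/3})$. For final-time error, one can switch to the forecaster of Noarov (2026) once the observed peak error exceeds $T^{0.608}$. Since $\operatorname{CalErr}$ is subadditive over time, this keeps our bounds on it and caps them at $O(T^{0.608})$. Theorem 4 needs a common value set and a larger benchmark than peak error. We do not claim instance optimality for overlapping groups.

## 6 Proof of the Main Theorems

**Proof overview.** We first show that the internal forecasts pass the tests. The rest of the argument for Theorems 1 and 2 is deterministic. We bound the error by a count of splits, attach a plateau to each split, and charge each plateau either to the competitor's error or to the winnings of a bet. Theorems 3 and 4 are proved in Appendices D and E.

Say that $q$ *passes* a test with *allowance* $a$ if, for every $m\ge1$ and every union $U$ of $m$ windows,
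$$\sum_{t\in U}\ln e_t(q_t,y_t)\le a+10mL. \tag{4}$$

**Lemma 2 (The tests are passed).** Each of the following holds with high probability.

(a) Algorithm 1 passes the account tests with allowance $0$ and the expert tests with allowance $\ln N$.

(b) If some expert is truthful and $F$ is a fixed rival, Algorithm 1 passes all $(F,\gamma)$-tests with allowance $\ln N$.

(c) The sequence $q=\bar\mu$ passes any fixed list of at most $T^2$ tests with allowance $0$. These tests may use the forecasts of a rival.

*Proof sketch.* Apply Markov's inequality to (3). For (b), multiply the rival's tests by a likelihood ratio. See Appendix A.

### 6.1 From Account Balances to Plateaus

Let $m_k$ be the number of resolution-$k$ bins that split.

**Lemma 3 (Error and splits).** Suppose that $q$ passes the account tests with allowance $0$.

(a) $\operatorname{Peak}(p)\le CL^2+CL\sum_kk\,m_k$.

(b) There are pairwise disjoint windows $W_I$, one for each split bin, such that $W_I$ is a plateau of $q$ at $I$ and all its rounds are routed to $I$. Every window $W'\subseteq W_I$ satisfies $|\sum_{t\in W'}(y_t-c)|\le337Lk$.

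(c) $\operatorname{Peak}(p)\le CL^{1/3}T^{2/3}$.

*Proof sketch.* While an account stays positive, it receives inside rounds from only one visit. This bounds its balance, and hence also the amount repaid during a visit. See Appendix B.

### 6.2 Charging Plateaus to a Competitor

Fix a forecast sequence $F$ with peaks $h_u$. Let $\gamma_0=8A$, and let $\gamma$ be a power of two in $[\gamma_0,k/8]$. With $d$ and $H$ as in (2), call a resolution-$k$ bin *$\gamma$-costly* if
$$\sum_{u:|u-c|\le d}h_u>H\qquad\text{or}\qquad\sum_{u:|u-c|>d}\frac{h_u}{|u-c|}>\frac n8. \tag{5}$$

**Lemma 4 (A plateau is costly or profitable).** If $W$ is a plateau of $q$ at $I$ and $I$ is not $\gamma$-costly, then the $(F,I,\gamma)$-bet satisfies $\sum_{t\in W}\ln e_t\ge\gamma^2L/48$.

**Lemma 5 (Few bins are costly).** Let $r\ge\operatorname{Peak}(F)$. Among the resolution-$k$ bins with $n\le T$, the number that are $\gamma$-costly is at most
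$$\frac{24r}{k}+\frac{192\gamma^2r}{k}\,\mathbf 1[16\gamma r>k].$$

*Proof sketch.* A distant value with small bias shows on which side of $c$ the outcomes fall. A nearby value with small peak has a mean-reverting bias. The two cases of (2) bet on these effects. Lemma 5 follows by double counting. See Appendix C.

### 6.3 Completing the Proofs

*Proof of Theorem 1.* For (b), apply Lemma 2(c) to the account tests. Lemma 3(b) gives $m_k\le M_k(\bar\mu)$. There are at most $L$ resolutions, so Lemma 3(a) gives the claim.

For (a), apply Lemma 2(c) to the $(F,I,\gamma_0)$-bets for all bins with $k\le\sqrt T$. These include all bins that can have a plateau. Since $\gamma_0^2/48>10$, Lemma 4 and (4) show that every bin with a plateau and $k\ge8\gamma_0$ is $\gamma_0$-costly. Lemma 5 then gives $kM_k\le C\operatorname{Peak}(F)$. There are at most $2Lk$ bins of resolution $k$, so $kM_k\le CL$ for $k<8\gamma_0$. ∎

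*Proof of Theorem 2.* Let $F$ be the best expert, or the given rival, and condition on the events of Lemma 2. Lemma 3(c) gives the $T^{2/3}$ term, which settles the case $D>T$. Assume $D\le T$ and put $T'=\min\{T,r^2D\}$. By Lemma 3(a), it suffices to prove
$$\sum_kk\,m_k\le CL\big(r+(rDT')^{1/3}\big). \tag{6}$$

Since $m_k\le2Lk$, the resolutions $k<\max\{8\gamma_0,16D^{1/3}\}$ contribute at most $CLD^{2/3}$. This is at most $CL(rDT')^{1/3}$, because $D\le T'$.

Fix a larger $k$ and a power of two $\gamma\in[\gamma_0,k/8]$. Suppose that $m$ split bins of resolution $k$ are not $\gamma$-costly. On each of their windows $W_I$, the $(F,\gamma)$-test places the $(F,I,\gamma)$-bet. Applying Lemma 4 and (4) to the union of these windows gives $m\gamma^2L/48\le D+10mL$, so $m\le96D/\gamma^2$. Together with Lemma 5, this yields
$$k\,m_k\le C\Big(r+\gamma^2r\,\mathbf 1[16\gamma r>k]+\frac{Dk}{\gamma^2}\Big). \tag{7}$$

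First take the least power of two $\gamma\ge\max\{\gamma_0,(Dk/r)^{1/4}\}$. It is at most $k/8$ by our lower bound on $k$. Then (7) gives
$$k\,m_k\le C\big(r+\sqrt{rDk}\big). \tag{8}$$

Next we show that $k\,m_k\le C(r+r^2D/k)$. If $k\ge16\gamma_0r$, take the largest power of two $\gamma\le k/(16r)$, so that the indicator in (7) vanishes. If $k<16\gamma_0r$, then (8) is at most $Cr\sqrt D\le Cr^2D/k$.

Finally, the windows $W_I$ are disjoint and have length at least $k^2$, so $k\,m_k\le T/k$. Combining the three bounds and using $\min\{a,b\}\le a^{2/3}b^{1/3}$,
$$k\,m_k\le C\big(r+\min\{\sqrt{rDk},\,T'/k\}\big)\le C\big(r+(rDT')^{1/3}\big).$$
Summing over $k$ proves (6). The last inequality of the theorem follows from $(TrD)^{1/3}\le r+\sqrt{TD}$. ∎

## 7 Tightness of the Oracle Inequality

Let $1\le m\le k$ and $T_0=4Lmk^2\le T$. The *$(m,k)$-staircase* has independent outcomes. Its mean runs through the midpoints of the first $m$ resolution-$k$ bins of $[1/4,1/2)$, holding each for $4Lk^2$ rounds. After round $T_0$ the mean is zero.

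Each step is a plateau. By Theorem 1(a), every forecaster has, with high probability,
$$\operatorname{Peak}\ge mk/C-L. \tag{9}$$
Taking $m=S$ and $k$ as large as possible shows that the $\sqrt{ST}$ term in Theorem 3 is tight up to logarithms for $S\le(T/L)^{1/3}/C$. Adding suitable experts shows that all three terms of $\Psi$ are needed.

**Theorem 5 (Matching lower bound).** For all large $T$ and all $r,D\ge1$, there are independent outcomes and $N$ experts, with $\ln(eN)\le D$, such that:

(a) with probability at least $1/2$, some expert has peak error at most $CL^3r$;

(b) every forecaster has peak error at least $\Psi(T,r,D)/(CL^{4/3})-L$ with high probability, even if it knows the law and the experts.

The proof is in Appendix F.

## Appendix A: Passing the Tests

*Proof of Lemma 1.* Use the multiples of $T^{-2}$ in $[1/T,1-2/T]$, and let $b(q)=\bar e(q,1)-\bar e(q,0)$. The test property gives
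$$\bar e(q,y)\le1/q(y),\qquad |b(q)|\le T,\qquad \bar e(q,y)\le1+b(q)(y-q).$$
If $b\le0$ at the left endpoint, or $b\ge0$ at the right endpoint, play that endpoint. One outcome then gives at most $1$, and the other at most $1/(1-2/T)\le1+4/T$.

Otherwise, bisection finds adjacent grid points $q<q'$ with $b(q)>0\ge b(q')$. Mix them so that $\mathbb Eb=0$. The expected value of $\bar e$ is then at most $1+T(q'-q)=1+1/T$. ∎

*Proof of Lemma 2.* (a) The outcome is conditionally independent of the current draw, so Lemma 1 gives $\mathbb EZ_T\le e^4$. Hence $Z_T\le T$ with high probability. A union of $m$ windows has prior probability at least $T^{-2m}(1-1/T)^T\ge T^{-2m}/4$. Therefore
$$\sum_{t\in U}\ln e_{j,t}\le\ln(1/\omega_j)+(2m+1)\ln T+\ln4 .$$
There are at most $16L\sqrt T$ account tests and $N(L+2)$ expert tests, so their weights are at least $T^{-2}$ and $1/(NT)$, respectively. This proves (4), even with $5mL$ in place of $10mL$.

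(b) For an $(F,\gamma)$-test, the variable $e_t(q_t,y_t)\,q_t(y_t)/\mu_t(y_t)$ has conditional mean at most $1$. Form (3) from these variables, with uniform weights on $\gamma$. As in (a), with high probability, for all $\gamma$ and $U$,
$$\sum_{t\in U}\ln e_t\le\sum_{t\in U}\ln\frac{\mu_t(y_t)}{q_t(y_t)}+5mL.$$
The likelihood-ratio test of the truthful expert bounds the sum on the right by $\ln N+5mL$.

(c) For both outcomes, $\mu_t(y)\le(1+4/T)\bar\mu_t(y)$. So every test has conditional mean at most $1+4/T$. Repeat (a) with uniform weights. ∎

## Appendix B: Account Balances

*Proof of Lemma 3.* Fix an account $\epsilon$ of a bin, and let $P_t$ be its balance after round $t$. On any window, its two tests give
$$\Big|\sum(y_t-q_t)\Big|\le\sum\frac{\sigma(q_t)}{8k}+80Lk, \tag{10}$$
where the sums run over the rounds charged to the account. A charged round changes the balance by $w-\epsilon(q_t-c)-\epsilon(y_t-q_t)$. By (1), $\sigma(q_t)/(8k)\le w/4+|q_t-c|/64$.

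The quantity $w-\epsilon(q_t-c)+\sigma(q_t)/(8k)$ is therefore at most $4w$ on an inside round. On a repayment round it is at most $-|q_t-c|/4$, because $\epsilon(q_t-c)=|q_t-c|>2w$. So on every window the increase in the balance is at most
$$4w\cdot\#\{\text{inside rounds}\}-\tfrac14\sum_{\text{repayment rounds}}|q_t-c|+80Lk. \tag{11}$$

**Upper bound on the balance.** Suppose that $P_t>0$, and let $t_0<t$ be the last time with $P_{t_0}\le0$. An account becomes the working account only when its balance is nonpositive. Hence all its inside rounds in $(t_0,t]$ belong to the visit containing round $t_0+1$. There are at most $n$ of them, so (11) gives $P_t\le84Lk$.

**Lower bound on the balance.** Suppose that $P_t\le0$, and let $t_0\ge0$ be the start of the current stretch of nonpositive balances. Then $P_{t_0}\ge-1$. By Step 3 of the routing rule, each round in $(t_0,t]$ charged to the account starts a new visit. In such a round $q_t\in I$, so
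$$w-\epsilon(q_t-c)\ge w/2\ge\sigma(q_t)/(8k).$$
Now (10) gives $P_t\ge-1-80Lk$. Thus $|P_t|\le84Lk$ at all times.

(a) The bias at any prediction value is a signed sum of the balances of the accounts with that value. There are at most $16L$ initial bins, and each split at resolution $k$ creates two bins of resolution $2k$. Summing the balance bounds proves (a).

(b) Consider the visit that splits $I$, and add (11) over the two accounts. Their combined increase is at least $-336Lk$, so
$$\sum_{\text{repayment rounds}}|q_t-c|\le4(336+4+160)Lk=2000Lk.$$
The inside rounds contribute at most $2wn=2Lk$ to $\sum|q_t-c|$. So the first $n$ rounds of the visit form a plateau $W_I$. Distinct visits are disjoint. On a window $W'\subseteq W_I$, the balances give $|\sum(y_t-p_t)|\le336Lk$. Since $|p_t-c|=w$, the last claim follows.

(c) Let $m_{k,s}$ count the splits with parameters $k$ and $s$. Then $m_{k,s}\le2k$, and disjointness gives
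$$Lk\,m_{k,s}\le Ts/k. \tag{12}$$
Summing $\min\{2Lk^2,Ts/k\}$ over dyadic $k$ gives $CL^{1/3}(Ts)^{2/3}$. The sum over $s$ is geometric. ∎

## Appendix C: Charging Plateaus

*Proof of Lemma 4.* Let $n_u$ be the number of rounds in $W$ with $F_t=u$. Until the values are combined, all sums run over these rounds.

If $|u-c|>d$, write $y_t-c=(u-c)+(y_t-u)$. Since $|\sum(y_t-u)|\le2h_u$,
$$\sum\psi_t(y_t-c)\ge d\,n_u-\frac{2d\,h_u}{|u-c|}.$$

If $|u-c|\le d$, then $h_u\le H$. Also $H\ge1/2$, so no clipping occurs in (2). For binary outcomes, each round with $F_t=u$ satisfies
$$Q_u(t)^2-Q_u(t-1)^2=2\big(Q_u(t-1)+\tfrac12-u\big)(y_t-u)+\sigma(u).$$
Telescoping gives $\sum\psi_t(y_t-u)\ge(n_u\sigma(u)-h_u^2)/(4H)$. Since $d\le s/8$, (1) gives $\sigma(u)\ge s/2$, and so $\sigma(u)/(4H)\ge2d$. Using $|\psi_t(u-c)|\le d$, we obtain
$$\sum\psi_t(y_t-c)\ge d\,n_u-\frac{h_u^2}{4H}.$$

Now sum over all $u$. Both conditions in (5) fail, so
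$$\sum_{t\in W}\psi_t(y_t-c)\ge dn-\frac{dn}4-\frac H4\ge\frac58dn.$$
The plateau condition gives $\sum_{t\in W}|q_t-c|\le Awn\le dn/8$. Consequently,
$$\sum_{t\in W}\psi_t(y_t-q_t)\ge\frac{\gamma Lk}2,\qquad \sum_{t\in W}\sigma(q_t)\le2sn+Awn\le3Lk^2 .$$
With $\beta_t=\gamma\psi_t/(12k)$ and $|\psi_t|\le1$, this gives $\sum_{t\in W}\ln e_t\ge\gamma^2L/24-\gamma^2L/48$. ∎

*Proof of Lemma 5.* Fix a value $u$. If $|u-c|\le d\le s/8$, then $\min\{u,1-u\}\in[7s/8,17s/8]$. This allows at most four bands, each containing at most $2\gamma+1$ such midpoints. Thus at most $12\gamma r/H=192\gamma^2r/k$ bins satisfy the first condition of (5). None does if $r\le H$.

If $|u-c|>d$, then every $x\in I$ satisfies $w/2\le|x-u|\le\frac32|u-c|$. Also $n\le T$ implies $w\ge1/T$. The resolution-$k$ bins are disjoint, so
$$\sum_{I:|u-c|>d}\frac{w}{|u-c|}\le\frac32\int_{1/(2T)\le|x-u|\le1}\frac{dx}{|x-u|}\le3L.$$
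The second condition of (5) says that $\sum_{u:|u-c|>d}h_uw/|u-c|>Lk/8$. Summing over bins shows that at most $24r/k$ of them satisfy it. ∎

## Appendix D: Finite-State Sources

*Proof of Theorem 3.* Condition on Lemma 2(a).

**Step 1: The means on a plateau.** Apply Markov's inequality to the constant bets $\pm1/k$ against $\mu$, with a union bound. With high probability, for all $k\le\sqrt T$ and all windows $W'$,
$$\Big|\sum_{W'}(y_t-\mu_t)\Big|\le\frac1k\sum_{W'}\sigma(\mu_t)+10Lk.$$
Take $W'\subseteq W_I$ and let $X=|\sum_{W'}(\mu_t-c)|$. Concavity of $\sigma$ and (1) give $\sum_{W'}\sigma(\mu_t)\le2Lk^2+X$. With Lemma 3(b), this gives $X\le349Lk+X/8$. Hence $X\le400Lk$.

**Step 2: Few bins are popular.** Fix $s,k$ with $n\le T$ and a power of two $\gamma\ge2^{13}$. Let $b=n/(8L)$, which is an integer. Call a bin with these parameters *popular* if, from some state of some chain, the $b$-step average of $\theta$ lies within $\gamma Lw$ of $c$ with probability greater than $1/2$.

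For a fixed state, these probabilities sum over the bins to at most $2(2\gamma L+1)$. So at most $12\gamma LS$ bins are popular.

Take an unpopular bin and a window of length $n$ inside one block. Cut the window into $8L$ pieces of length $b$. By the Markov property, all their averages lie within $\gamma Lw$ of $c$ with probability at most $2^{-8L}=T^{-8}$. Every bin is popular when $\gamma\ge T$. A union bound therefore excludes this event, with high probability, for all unpopular bins, all windows and all $\gamma$.

**Step 3: Counting splits.** At most $S$ of the disjoint windows $W_I$ cross a block boundary. For any other split of an unpopular bin, some piece $W'\subseteq W_I$ has
$$\Big|\sum_{W'}(\theta_t-c)\Big|>\gamma Lwb=\gamma Lk/8 .$$
By Step 1, this piece contributes at least $\gamma Lk/16$ to $R$. Thus
$$m_{k,s}\le S+12\gamma LS+\frac{16R}{\gamma Lk}.$$
Optimizing $\gamma$ gives $m_{k,s}\le C(LS+\sqrt{SR/k})$. With (12),
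$$\sum_kLk\,m_{k,s}\le C\sum_k\min\Big\{L^2Sk+L\sqrt{SRk},\ \frac{Ts}k\Big\}\le C\big(L\sqrt{STs}+(L^2STRs)^{1/3}\big).$$
Sum over dyadic $s$ and apply Lemma 3(a). ∎

## Appendix E: Multicalibration

We need bets that profit from the learner's bias but gain little against any sequence of small window bias. Let $u_1,\dots,u_T\in[-1,1]$, and write $u(B)=\sum_{t\in B}u_t$. Let $B$ range over the dyadic windows of $[T]$, so that each round lies in $L+1$ of them. Define
$$\Phi_t=1+\sum_Bu(B\cap[t])^2,\qquad\Gamma_t=\max_{0\le\tau\le t}\sqrt{\Phi_\tau},$$
$$\Lambda_t=\sum_{B\ni t}u(B\cap[t-1]),\qquad\lambda_t=\Lambda_t/\Gamma_{t-1}.$$
Then $\Gamma_t\ge|u([t])|$, and Cauchy–Schwarz gives $|\lambda_t|\le\sqrt{L+1}$.

**Lemma 6 (Multiscale bets).** For every $n\le T$ and every $z\in\mathbb R^T$,
$$\sum_{t\le n}\lambda_tu_t\ge\frac{\Gamma_n}2-1-(L+1)\|u\|_2,\qquad\Big|\sum_{t\le n}\lambda_tz_t\Big|\le CL^{5/2}\|z\|_{\rm var}.$$

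*Proof.* We have $\Phi_t-\Phi_{t-1}=2\Lambda_tu_t+(L+1)u_t^2$. Also $\Phi_t=\Gamma_t^2$ whenever $\Gamma_t>\Gamma_{t-1}$. Summation by parts therefore gives
$$\sum_{t\le n}\frac{\Phi_t-\Phi_{t-1}}{\Gamma_{t-1}}=\frac{\Phi_n}{\Gamma_n}-1+\sum_{t\le n}\Phi_t\Big(\frac1{\Gamma_{t-1}}-\frac1{\Gamma_t}\Big)\ge\Gamma_n-2.$$
Singletons are dyadic, so $\Gamma_{t-1}^2\ge\sum_{\tau\le t}u_\tau^2$. Hence $\sum_tu_t^2/\Gamma_{t-1}\le2\|u\|_2$, which proves the first bound.

Let $X_n=\sum_{t\le n}\Lambda_tz_t$. Group the pairs $\tau<t$ by the smallest dyadic window $B$ containing both, and write $B^-$ and $B^+$ for its halves. Then
$$X_n=\sum_{B:\,B^+\cap[n]\ne\emptyset}a_B\,u(B^-)\,z(B^+\cap[n]),$$
where $a_B\le L$ counts the dyadic windows containing $B$. Each $B^-$ in this sum lies in $[n-1]$, and the right halves are disjoint at each of the $L$ levels. Cauchy–Schwarz gives $|X_n|\le L^{3/2}\Gamma_{n-1}\|z\|_{\rm var}$. A second summation by parts gives
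$$\Big|\sum_{t\le n}\lambda_tz_t\Big|\le L^{3/2}\|z\|_{\rm var}\Big(1+\sum_{t<n}\Big(1-\frac{\Gamma_{t-1}}{\Gamma_t}\Big)\Big)\le L^{3/2}\|z\|_{\rm var}(1+\ln\Gamma_n).$$
Finally, $\ln\Gamma_n\le CL$. ∎

*Proof of Theorem 4.* We may assume $K\le T$, since otherwise the bound exceeds $T$.

**The algorithm.** The algorithm runs in stages, each with a budget $h$. The first budget is $2K$. Within a stage, each group $g$ runs through epochs, and $E_g$ counts its completed epochs.

In each epoch of $g$ and for each $v\in V$, run a fresh copy of the construction above. Its input is $u_t=g(x_t)\mathbf 1[p_t=v](y_t-v)$ during the epoch and zero outside it. Write $\lambda_{g,v,t}$ and $\Gamma_{g,v,t}$ for its variables.

The epoch ends when $\sum_v\Gamma_{g,v,t}\ge h$. The stage ends when $\Omega=|\mathcal G|^{-1}\sum_g2^{E_g}$ exceeds $2$. We then double $h$ and reset everything.

In each stage, the learner samples an expert from a fresh copy of Hedge with losses
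$$\ell_t(v)=\frac1{|\mathcal G|}\sum_g2^{E_g}\lambda_{g,v,t}\,g(x_t)(y_t-v).$$
These satisfy $|\ell_t|\le2\sqrt{L+1}$. Apply the regret bound of Hedge, and Azuma's inequality over all windows. With high probability, in every stage and for every expert $f$,
$$\sum_t\ell_t(p_t)\le\sum_t\ell_t(f_t)+CL\sqrt{TD}. \tag{13}$$

**Only small budgets are exhausted.** Put $\nu=K+(L+1)\sqrt{KT}$. By Lemma 6 and Cauchy–Schwarz over $v$, the gain $\sum_{v,t}\lambda_{g,v,t}u_{g,v,t}$ of an epoch is at least $-\nu$. It is at least $h/2-\nu$ if the epoch is completed.

The completed epochs of $g$ have total weight $2^{E_g}-1$, and all its epochs have total weight below $2^{E_g+1}$. Summing over the groups and using both parts of Lemma 6 gives
$$\sum_t\ell_t(p_t)\ge(\Omega-1)\frac h2-2\Omega\nu,\qquad\sum_t\ell_t(f_t)\le C\,\Omega L^{5/2}\,\mathsf B(f;y).$$
If the stage ends, then $\Omega>2$, and (13) forces
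$$h\le C\big(L^{5/2}\mathsf B(f;y)+\nu+L\sqrt{TD}\big). \tag{14}$$
The budgets double, so their sum over all stages also satisfies (14).

**The error.** Before every round, $2^{E_g}\le2|\mathcal G|$. So each group has at most $\log_2(4|\mathcal G|)$ nonempty epochs per stage. Each epoch adds at most $h+1$ to that group's error. This proves the first statement.

If the means are revealed, add an expert that minimizes $\ell_t(v)$ with $\mu_t$ in place of $y_t$. In each round its conditional expected loss is at most that of every $v\in V$. Azuma's inequality then gives (13) for all $f\in V^T$ at once, with $\mu_t$ in place of $y_t$ on the right. Lemma 6 holds for arbitrary $z$, so the rest of the proof is unchanged. ∎

## Appendix F: Proof of Theorem 5

Put
$$D'=\min\{D,T/r\},\qquad T'=\min\{T,r^2D'\},\qquad\Psi_1=\min\{r,T^{2/3}\},\qquad\Psi_2=(rD'T')^{1/3}.$$
Then $\Psi\le\Psi_1+\Psi_2$. We give one construction for each term and use the stronger one. In both, the experts are deterministic functions of the past and predict zero after round $T_0$. They reveal nothing about future outcomes, so (9) applies.

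**The term $\Psi_1$.** Let $m=k$ be the largest power of two with $k^2\le r$ and $4Lk^3\le T$. Then $mk\ge\Psi_1/(CL^{2/3})$. If $k<8$, the bound is vacuous, and we use the all-zero sequence. Otherwise use the staircase. In either case take the single expert $f=\mu$. By Hoeffding's inequality, its peak error is at most $CLk^2\le CLr$ with high probability.

If $D'<C_0L$ for a large constant $C_0$, then $\Psi_2\le CL^{2/3}\Psi_1$, and this construction suffices. Assume from now on that $D'\ge C_0L$.

**The term $\Psi_2$.** Set $\rho=rD'/T'\le1$ and $\delta=\frac18\sqrt{D'/T'}\le\frac18$. Let $k$ be the largest power of two with $4L\rho k^3\le T'$, and let $m=\lfloor\rho k\rfloor$. Since $\rho^2T'\ge D'\ge C_0L$,
$$8\le m\le k,\qquad T_0\le T',\qquad mk\ge\Psi_2/(CL^{2/3}).$$
So (9) gives part (b). It remains to construct the experts.

For $z\in\{\pm1\}^{T_0}$, let expert $f^z$ apply the routing rule to $q_t=\mu_t+\delta z_t$. Let $\mathbb Q$ be the law under which $z$ is uniform and the $y_t$ are independent with means $q_t$ given $z$. Its $y$-marginal is the staircase law $\mathbb P$. Theorem 1(b), whose proof applies to any initial segment, gives $\operatorname{Peak}(f^z)\le CL^2(1+\Pi(q))$ with high probability under $\mathbb Q$.

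**The sequence $q$ has few plateaus.** By Hoeffding's inequality, with high probability every window of length $n'\ge256L$ contains at least $n'/10$ pairs $(2i-1,2i)$ on which $z$ changes sign. Each such pair lies within one step, so it contributes at least $2\delta$ to $\sum|q_t-c|$ for any $c$. A plateau of resolution $k'$ and width $w'$ therefore requires $Aw'\ge\delta/5$. Hence $k'\le5A/\delta$.

The midpoint of its bin lies within $Aw'$ of an interval of length at most $\rho+2\delta$ in $[1/8,5/8]$ that contains all values of $q$. If $k'\ge A$, this forces $s\ge1/24$, and so $1/(24k')\le w'\le1/k'$. Counting disjoint bins gives $M_{k'}(q)\le C(k'(\rho+\delta)+1)$. Thus
$$k'M_{k'}(q)\le C(\rho/\delta^2+1/\delta)\le Cr.$$
For $k'<A$ we have $k'M_{k'}(q)\le CL$. So $\operatorname{Peak}(f^z)\le CL^3r$ with high probability under $\mathbb Q$.

**A short list of experts suffices.** We use the random covering argument of rate-distortion theory. Let $\xi(z,y)=\mathbb Q(y\mid z)/\mathbb P(y)$. Since $\sigma(\mu_t)\ge3/16$ for $t\le T_0$,
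$$\mathbb E_{\mathbb Q}\,\xi=\prod_{t\le T_0}\Big(1+\frac{\delta^2}{\sigma(\mu_t)}\Big)\le e^{D'/10}.$$
Call $(z,y)$ *good* if $\operatorname{Peak}(f^z)\le CL^3r$ and $\xi\le\xi_0:=16e^{D'/10}$. For large $T$, good pairs have $\mathbb Q$-probability at least $7/8$.

Hence, with probability at least $3/4$ over $y$, the good $z$ have conditional probability at least $1/2$. Since $\mathbb Q(z\mid y)=2^{-T_0}\xi(z,y)$, their uniform measure is then at least $1/(2\xi_0)$.

Draw $N=\lceil4\xi_0\rceil$ independent uniform strings. One of them is good with probability at least $\frac34(1-e^{-2})>\frac12$. By averaging, some fixed list has this property. Finally, $\ln(eN)\le6+D'/10\le D$. ∎
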